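\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\bE}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Lip}{Lip}

\title{The Optimal Trade-off Between Contraction and Bias\\ for Discrete Langevin Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete unadjusted Langevin algorithm on $\{-1,1\}^d$ depends on a score function that one is free to choose. Gissler, Saremi and Bach proposed a score that gives a Wasserstein contraction factor $1-\kappa$ and a bias $O(d\kappa)$, for $\kappa\leqslant 1/(4d)$ and for targets whose Glauber score has Lipschitz constant $\beta_2\leqslant 1/(4d)$. We determine how far any choice of score and step-size can go on this class of targets. Subject to a one-step contraction factor $1-\kappa$, the smallest worst-case Wasserstein bias is of order $\sqrt d\,\kappa^{3/2}$ when $C(\log d)^2/d\leqslant\kappa\leqslant c$, and it is zero when $\kappa\leqslant 1/(200d)$. The lower bound holds for all kernels that update the coordinates independently, with no assumption other than contraction. The matching upper bound is attained by a score that extrapolates the Glauber dynamics half a step backwards in time.
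\end{abstract}

\section{Introduction}

Discrete Langevin algorithms \citep{zhang,bach} sample from a distribution $p$ on the hypercube $\X=\{-1,1\}^d$ by updating all coordinates in parallel, independently given the current state. Without a Metropolis step, their invariant distribution generally differs from $p$. Large step-sizes make the chain contract faster, but they increase this bias.

\citet{gsb} observed that the score driving these algorithms has no canonical definition on a discrete space, and that it can be adjusted to improve the sampler. Let $\eta$ be the step-size, let $h=e^{-2/\eta}$, and let $\beta_2$ be the Lipschitz constant of the discrete gradient of $\log p$. When $4d\beta_2\leqslant1$ and $dh\leqslant1$, their Theorems~3 and~4 give the contraction factor $1-h/4$ and a Wasserstein bias of at most $4dh$ for the discrete unadjusted Langevin algorithm (DULA) with their \emph{Gibbs score}. Since the score is a free parameter, this raises the following question:
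\begin{quote}
\emph{Among all scores and step-sizes that achieve a given contraction rate, how small can the bias be?}
\end{quote}

\paragraph{Contributions.}
We answer this question up to universal constants on the class $4d\beta_2\leqslant1$, for small contraction rates outside a polylogarithmic window (Theorem~\ref{t:main}). For a contraction factor $1-\kappa$ with $C(\log d)^2/d\leqslant\kappa\leqslant c$, the optimal worst-case bias is of order $\sqrt d\,\kappa^{3/2}$. In particular, the best contraction time $1/\kappa$ compatible with a constant bias is of order $d^{1/3}$, compared with $d$ for the Gibbs score.

In Section~\ref{s:upper}, we construct an \emph{extrapolated score} that attains this rate. Its analysis allows arbitrary external fields and uses only second differences of $\log p$. It extends to targets satisfying a Dobrushin condition, with bias $O(dh^{3/2}\min\{h,\beta_2\}^{1/2})$ for small $h$. We also show that the bias can be removed altogether when $4d\beta_2\leqslant1$ and $\kappa\leqslant1/(200d)$. Both scores depend on the target beyond its gradient at the current point, and we do not study the cost of evaluating them.

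In Section~\ref{s:lower}, we prove the lower bound. An arbitrary score can cancel the step-size, permute the coordinates, or make the update nearly deterministic on part of the space, so the kernel need not resemble a discretization of any dynamics. We show that contraction and small bias together force it to inject noise at almost every state, and that this noise erases a feature of a well-chosen target. The bound also covers the discrete unadjusted proximal sampler (DUPS) of \citet{bach}, when its second stage has contraction factor $1-\kappa$.

\paragraph{Earlier work.}
Kernels with independent parallel updates are also called probabilistic cellular automata. Obstructions to their exact reversibility go back to \citet{dawson} and \citet{kozlov}. For pair interactions under a Dobrushin condition, \citet{daipra} showed that a particular automaton has vanishing total variation bias when $dh^2\to0$. \citet{ren} designed two-stage schemes of second order for discrete diffusion models on a finite time horizon.

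In $\mathbb R^d$, modifying the drift to improve the invariant measure is classical for smooth potentials \citep{avz}. The closest work to ours is that of \citet{cclz}. They prove a bias of order $\sqrt d\,h^{3/2}$ for Heun's method on smooth strongly log-concave targets, using a corrector in the manner of \citet{pw}, and they show with an oscillating potential that this order is sharp for that method. Our proofs use discrete counterparts of both devices. Their lower bounds concern specified schemes, whereas ours holds for all contracting factorized kernels, including those designed for the hard target.

\section{Glauber dynamics and factorized kernels}\label{s:setup}

Throughout, $p$ is positive on $\X$, $\ell$ is the Hamming distance, and $\W$ is the associated Wasserstein distance. We write $x^{(j)}$ for $x$ with its $j$-th coordinate flipped, $\|\cdot\|$ for the supremum norm, and
\[
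\partial_jf(x)=\tfrac12\big(f(1,x_{-j})-f(-1,x_{-j})\big),\qquad \Delta_jf(x)=f(x^{(j)})-f(x).
\]
The Glauber score is $(\partial_i\log p)_i$. We measure its regularity by
\[
A_{ij}=\|\partial_i\partial_j\log p\|,\qquad \beta_2=\max_{i,j}A_{ij},\qquad \alpha=\max_i\sum_jA_{ij}\leqslant d\beta_2 .
\]
The matrix $A$ is symmetric with zero diagonal, $\beta_2$ is the constant in Eq.~(2) of \citet{gsb}, and $\alpha<1$ is a Dobrushin condition.

Let $b_i=\tanh(\partial_i\log p)$ be the conditional mean of $x_i$ given $x_{-i}$. The Glauber dynamics resamples each coordinate $i$ at rate one, with mean $b_i$. It is reversible for $p$. Its generator and semigroup are
\[
\mathbf Qf=\sum_ir_i\,\Delta_if,\qquad P_t=e^{t\mathbf Q},\qquad\text{where } r_i(x)=\tfrac12\big(1-x_ib_i(x)\big).
\]

The DULA kernel with step-size $\eta>0$ and score $s\colon\X\to\mathbb R^d$ is
\[
K_{\eta,s}(x'|x)\propto\exp\Big(\Big(\frac x\eta+\frac{s(x)}2\Big)^{\!\top}x'\Big).
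\]
One iteration of DUPS applies $K_{\eta,0}$ and then $K_{\eta,2s}$. We call a kernel $K$ \emph{factorized} if each $K(\cdot|x)$ is a product measure, and we write $m(x)\in[-1,1]^d$ for its mean. For DULA, $m_i(x)=\tanh(x_i/\eta+s(x)_i/2)$. Hence, as $s$ varies, $K_{\eta,s}$ ranges over all positive factorized kernels.

We say that $K$ is \emph{$\kappa$-contracting} if $\W(K(\cdot|x),K(\cdot|y))\leqslant(1-\kappa)\ell(x,y)$ for all $x,y$. For a factorized kernel, the left-hand side equals $\frac12\|m(x)-m(y)\|_1$, so the condition reads
\begin{equation}\label{e:contr}
\sum_i|\partial_jm_i(x)|\leqslant1-\kappa\qquad\text{for all $x$ and $j$.}
\end{equation}
Let $\hat p_{\eta,s}$ be the invariant distribution of $K_{\eta,s}$. The optimal worst-case bias is
\[
\mathcal B_d(\kappa)=\sup_{p\,:\,4d\beta_2\leqslant1}\ \inf\big\{\W(\hat p_{\eta,s},p)\ :\ K_{\eta,s}\text{ is $\kappa$-contracting}\big\},
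\]
where $\eta$ and $s$ may depend on $p$ in any way.

\begin{theorem}[Optimal trade-off]\label{t:main}
There are universal constants $c,C>0$ such that, for all $d\geqslant2$,
\[
c\sqrt d\,\kappa^{3/2}\leqslant\mathcal B_d(\kappa)\leqslant C\sqrt d\,\kappa^{3/2}\qquad\text{when }\ \frac{C(\log d)^2}{d}\leqslant\kappa\leqslant c .
\]
Moreover, $\mathcal B_d(\kappa)=0$ when $0<\kappa\leqslant1/(200d)$.
\end{theorem}

The upper bound follows from Theorem~\ref{t:upper} with $n=1$ and $h=4\kappa$, the last assertion from Theorem~\ref{t:exact} with $h=2\kappa$, and the lower bound from Theorem~\ref{t:lower}.

The Gibbs score $s_{\rm Gibbs}(x)_i=-x_i\log r_i(x)$ does not attain this rate. For independent bits equal to $1$ with probability $q\in(\frac12,1)$, solving the two-state chain gives the bias
\[
\frac{dh\,q(1-q)(2q-1)}{1+2hq(1-q)},
\]
while the contraction rate is of order $h$. Thus the order $d\kappa$ is sharp for that score.

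\section{Approximation error of DULA with adjusted scores}\label{s:upper}

We parametrize scores by fields $v\colon\X\to(-1,1)^d$, through
\begin{equation}\label{e:score}
s(x)_i=x_i\log\Big(\frac2{1-x_iv_i(x)}-h\Big),\qquad h=e^{-2/\eta}.
\end{equation}
With this score, DULA resamples each coordinate with probability $h$, from the distribution with mean $v_i(x)$. Equivalently, $m(x)=(1-h)x+hv(x)$. The choice $v=b$ amounts to freezing the Glauber field during one step, as in \citet{sun}, and is exact for independent bits.

\subsection{An extrapolated score}

For dependent bits, simultaneous updates create an error of order $h^2$ in one step. Formally, it is cancelled at stationarity by $v=b-\frac h2\mathbf Qb$, that is, by evolving $b$ backwards for half a step. However, $\mathbf Qb$ is less regular than $b$, so this choice does not give the bounds needed for contraction. We extrapolate from forward times instead. Let $\tau=-\log(1-h)$, fix an integer $n\geqslant1$, and set
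\begin{equation}\label{e:v}
v=\bar P\Big(b+\frac1n\big(b-P_{n\tau}b\big)\Big),\qquad \bar P=\frac1\tau\int_0^\tau P_t\,dt,
\end{equation}
where operators act on each component. We call the corresponding score \eqref{e:score} the \emph{extrapolated score}. See Appendix~\ref{a:upper} for the proof of the following theorem.

\begin{theorem}[Extrapolated score]\label{t:upper}
For each $n\geqslant1$, there are $h_n,C_n>0$, depending only on $n$, with the following property. Suppose that $\alpha_n:=(1+2/n)\alpha<1$ and $h\leqslant h_n$. Then the extrapolated score is well defined and satisfies $\|s-s_{\rm Gibbs}\|\leqslant C_nh$. The kernel $K_{\eta,s}$ is $(1-\alpha_n)h$-contracting, and
\[
\W(\hat p_{\eta,s},p)\leqslant\frac{C_n}{1-\alpha_n}\,d\,h^{3/2}\min\{h,\beta_2\}^{1/2}.
\]
\end{theorem}

When $4d\beta_2\leqslant1$, the choice $n=1$ gives the same contraction factor $1-h/4$ as in \citet{gsb}, with bias $O(\sqrt d\,h^{3/2})$ and without the restriction $dh\leqslant1$. Larger values of $n$ cover every $\alpha<1$.

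The usual argument bounds the bias by $\W(pK,p)/\kappa$. It cannot give this result, since Proposition~\ref{p:onestep} below shows that $\W(pK,p)$ may already be of order $\sqrt d\,\kappa^{3/2}$. As in \citet{pw} and \citet{cclz}, we compare the chain with a corrected distribution $\tilde p$ close to $p$. In $\mathbb R^d$ the correction is a small shift of the sample. Here we obtain $\tilde p$ by running a perturbed Glauber dynamics for time $\tau$, and we control the error through the time reversal of the perturbed process.

\subsection{An exact score for small step-sizes}

When few coordinates move in one step, the invariance equation can be solved one coordinate at a time, in the spirit of the Knothe--Rosenblatt construction (see proof in Appendix~\ref{a:exact}).

\begin{theorem}\label{t:exact}
If $4d\beta_2\leqslant1$ and $h\leqslant1/(100d)$, there is a score such that $K_{\eta,s}$ is $h/2$-contracting and $\hat p_{\eta,s}=p$.
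\end{theorem}

\section{A lower bound for all scores}\label{s:lower}

The hard target is a small oscillating function of the magnetization $S(x)=\sum_kx_k$. For a large universal constant $L$, let
\begin{equation}\label{e:target}
p(x)\propto\exp\big(a\cos(\omega S(x))\big),\qquad \lambda=\frac L\kappa,\qquad a=\frac1{4\lambda},\qquad \omega=\arcsin\sqrt{\lambda/d}.
\end{equation}
For $j\neq k$, we have $\partial_j\partial_k\cos(\omega S)=-\sin^2\!\omega\,\cos(\omega(S-x_j-x_k))$. Hence $\beta_2\leqslant a\sin^2\omega=1/(4d)$.

\begin{theorem}[Lower bound]\label{t:lower}
There are universal constants $L,C_0,c_0>0$ with the following property. Let $d\geqslant2$ and $C_0(\log d)^2/d\leqslant\kappa\leqslant1$, and let $p$ be given by \eqref{e:target}. The invariant distribution $\hat p$ of every $\kappa$-contracting factorized kernel satisfies
\[
\W(\hat p,p)\geqslant c_0\sqrt d\,\kappa^{3/2}.
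\]
The same bound holds for the invariant distribution of DUPS, for every step-size and score such that the second stage $K_{\eta,2s}$ is $\kappa$-contracting.
\end{theorem}

The proof, given in Appendix~\ref{a:lower}, has three steps. First, contraction reduces the variance of $S$, and an accurate kernel must restore it with noise. Near equality in the Poincar\'e inequality then shows that, up to an error controlled by this noise, flipping one input bit flips one output bit in a fixed direction. Second, the noise must be present outside a set of probability much smaller than $\kappa$. This matters because the oscillation has amplitude of order $\kappa$, so a rare noiseless event could create it. We exclude such events by an entropy argument. Third, two integrations by parts show that the oscillation in the output is much weaker than the one in $p$.

\section{Conclusion}

On the class $4d\beta_2\leqslant1$ and in the range of Theorem~\ref{t:main}, adjusting the score reduces the worst-case bias at contraction rate $\kappa$ from order $d\kappa$ to order $\sqrt d\,\kappa^{3/2}$, and no score does better. The transition to zero bias, between $\kappa$ of order $1/d$ and of order $(\log d)^2/d$, remains to be located. Our lower bound concerns one-step Wasserstein contraction, and we do not know whether it persists under weaker notions of convergence speed. It would also be useful to know whether the extrapolated score, which is a conditional expectation along the Glauber dynamics, can be learned efficiently from data.

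\appendix

\section{Proofs for Section~\ref{s:upper}}

We start with two estimates, valid for $\alpha\leqslant1$. The smallest interval containing the values of $\partial_i\log p$ has length at most $2\alpha$. Let $w_i\in(0,1]$ be the maximum of $\tanh'$ on this interval. Since $\log\tanh'$ is $2$-Lipschitz,
\begin{equation}\label{e:w}
\|\partial_jb_i\|\leqslant w_iA_{ij},\qquad 1\pm b_i\geqslant\tfrac12(1-b_i^2)\geqslant\tfrac12e^{-4\alpha}w_i .
\end{equation}
Next, couple two Glauber dynamics by using the same clocks and the same uniform variables. The vector $z$ of disagreement probabilities satisfies $\dot z\leqslant(A-I)z$, which gives the standard bound
\begin{equation}\label{e:semi}
\|\partial_jP_tf\|\leqslant\sum_k\|\partial_kf\|\,[e^{t(A-I)}]_{kj}.
\end{equation}
The row and column sums of $e^{t(A-I)}$ are at most one.

\subsection{Proof of Theorem~\ref{t:upper}}\label{a:upper}

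Here $c,C>0$ depend only on $n$, and $h$ is small in terms of $n$. In particular, $\tau\leqslant2h$ and $(n+1)\tau\leqslant1$. Set
\[
\varepsilon=\min\{h,\sqrt{h\beta_2}\},\qquad M=Ae^{(n+1)\tau A},\qquad \tilde b=\frac1n\sum_{k=1}^nP_{k\tau}b .
\]
The matrix $M$ is symmetric and nonnegative. Since $A_{ii}=0$ and $\beta_2\leqslant\alpha\leqslant1$,
\begin{equation}\label{e:M}
\sum_jM_{ij}\leqslant C,\qquad M_{ij}\leqslant C\beta_2,\qquad M_{ii}\leqslant Ch\beta_2\leqslant C\varepsilon .
\end{equation}
Each $F\in\{b,\tilde b,v\}$ is a signed average of the fields $P_tb$, $t\leqslant(n+1)\tau$, with total weight $1$ and total absolute weight at most $1+2/n$. Using \eqref{e:w}, \eqref{e:semi} and $\|P_tb_i-b_i\|\leqslant t\|\mathbf Qb_i\|\leqslant2tw_i$, we get
\begin{equation}\label{e:F}
\|\partial_jF_i\|\leqslant3w_iM_{ij},\qquad \|F_i-b_i\|\leqslant Chw_i,\qquad 1\pm F_i\geqslant cw_i .
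\end{equation}
Thus $(1\pm v_i)/(1\pm b_i)=1+O(h)$, so the score is well defined and within $Ch$ of the Gibbs score. By \eqref{e:semi}, $\sum_i\|\partial_jv_i\|\leqslant\alpha_n$. Hence $K=K_{\eta,s}$ satisfies \eqref{e:contr} with $\kappa=(1-\alpha_n)h$. It remains to bound the bias.

\paragraph{An interpolation.}
Let $T=2\tau$, and let $\Pi$ be a unit-rate Poisson process on $\{1,\dots,d\}\times(0,T]$, whose points we call rings. We will use the Mecke formula \citep[Theorem~4.1]{lp}: for nonnegative or integrable $H$,
\[
\bE\sum_{(j,t)\in\Pi}H(j,t,\Pi)=\sum_j\int_0^T\bE\,H\big(j,t,\Pi\cup\{(j,t)\}\big)\,dt .
\]
For $\theta\in[0,1]$, define a process $Y$ on $[0,T]$ as follows. Draw $Y(0)\sim p$. At each ring $(j,t)$, resample coordinate $j$ with mean $f_j(t,Y)$, where $f=(1-\theta)f^0+\theta f^1$ and
\[
f^0(t,Y)=\begin{cases}b(Y(t-))&t\leqslant\tau,\\ \tilde b(Y(t-))&t>\tau,\end{cases}
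\qquad
f^1(t,Y)=\begin{cases}\tilde b(Y(t-))&t\leqslant\tau,\\ v(Y(\tau))&t>\tau.\end{cases}
\]
Let $\tilde p$ be the distribution obtained from $p$ by running the dynamics with field $\tilde b$ for time $\tau$. Then $Y(T)\sim\tilde p$ when $\theta=0$. Since $1-e^{-\tau}=h$, we have $Y(T)\sim\tilde pK$ when $\theta=1$. By \eqref{e:F}, for any two paths $Y,Y'$,
\begin{equation}\label{e:f}
1\pm f_i\geqslant cw_i,\qquad |f_i(t,Y)-f_i(t,Y')|\leqslant Cw_i\sum_jM_{ij}\mathbf 1\{Y_j\not\equiv Y'_j\text{ on }[0,t)\}.
\end{equation}
All estimates below are uniform in $\theta$.

Let $N_j$ be the number of rings of coordinate $j$, and define
\[
\zeta_i=\Big(\sum_jM_{ij}^2N_j\Big)^{1/2},\qquad
\Omega_i(Y)=\frac1{w_i}\max_{F\in\{b,\tilde b,v\}}\ \sup_{t\leqslant T}\big|F_i(Y(t))-b_i(Y(0))\big|.
\]
We have $\Omega_i\leqslant C$ by \eqref{e:F}, and $|f_i(t,Y)-b_i(Y(0))|\leqslant w_i\Omega_i(Y)$. The inequality $\zeta_i\leqslant\sum_jM_{ij}N_j$ gives $\bE\zeta_i\leqslant Ch$, while Jensen's inequality and \eqref{e:M} give $\bE\zeta_i\leqslant C\sqrt{h\beta_2}$. Therefore $\bE\zeta_i\leqslant C\varepsilon$.

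\begin{lemma}\label{l:fluct}
We have $\bE\,\Omega_i(Y)\leqslant C\varepsilon$ for all $i$, and $\W(\tilde p,p)\leqslant Cdh\varepsilon$.
\end{lemma}

\begin{proof}
First consider the stationary Glauber dynamics $X$, and condition on $\Pi$. Each update is reversible for $p$, so the reversed sequence of states is generated by the same updates in reverse order. An update of coordinate $j$ from $y^-$ to $y^+$ changes $F_i$ by
\[
\partial_jF_i\cdot(y^+-b_j)-\partial_jF_i\cdot(y^--b_j),
\]
where $\partial_jF_i$ and $b_j$ take the same values before and after the update. The first terms are forward martingale differences and the second are backward martingale differences, as in \citet{lz}. Their conditional variances are at most $9w_i^2M_{ij}^2$. Doob's inequality in each direction gives
\[
\bE\sup_{t\leqslant T}|F_i(X(t))-F_i(X(0))|\leqslant Cw_i\,\bE\zeta_i\leqslant Cw_i\varepsilon .
\]
The same argument for $F=b$ on $[0,(n+1)\tau]$ gives $\bE_p|P_tb_i-b_i|\leqslant Cw_i\varepsilon$ on that interval, hence $\bE_p|F_i-b_i|\leqslant Cw_i\varepsilon$. Thus $\bE\,\Omega_i(X)\leqslant C\varepsilon$.

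Now couple $Y$ and $X$ with the same initial state, rings and uniform variables. Let $z_i$ be the probability that their $i$-th coordinates ever differ. By \eqref{e:f},
\[
z_i\leqslant\int_0^T\bE|f_i(t,Y)-b_i(X(t))|\,dt\leqslant Ch\Big(\varepsilon+\sum_jM_{ij}z_j\Big).
\]
For small $h$, this gives $\max_iz_i\leqslant Ch\varepsilon$. Then $\bE\,\Omega_i(Y)\leqslant\bE\,\Omega_i(X)+C\sum_jM_{ij}z_j\leqslant C\varepsilon$. Taking $\theta=0$ gives $\W(\tilde p,p)\leqslant\sum_iz_i\leqslant Cdh\varepsilon$.
\end{proof}

The next lemma shows that $Y$, read backwards, is close to the Glauber dynamics.

\begin{lemma}\label{l:rev}
For all $\phi\colon\X\to\mathbb R$ and $t_0\in[0,T]$,
\[
\bE\,\Big|\bE\big[\phi(Y(t_0))\,\big|\,Y(T)\big]-P_{T-t_0}\phi(Y(T))\Big|\leqslant Ch\varepsilon\sum_j\|\partial_j\phi\| .
\]
\end{lemma}

\begin{proof}
Consider the reference law of $(\Pi,Y)$ under which the initial state and all resampled values are uniform. Our process has density
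\[
\mathcal D(\Pi,Y)=2^dp(Y(0))\prod_{(k,t')\in\Pi}\big(1+Y_k(t')f_k(t',Y)\big)
\]
with respect to it. Fix $(j,t)$. Let $t_-$ be the last ring time of coordinate $j$ before $t$, or $0$ if there is none. Let $Y'$ be the path $Y$ with coordinate $j$ flipped on $[t_-,t)$, and put
\[
\Lambda_{j,t}=\frac{\mathcal D(\Pi\cup\{(j,t)\},Y')}{2\,\mathcal D(\Pi,Y)} .
\]
Under the reference law and given the rings, the values of each coordinate between its rings are independent uniform signs. An added ring is therefore a jump with probability $1/2$, and conditionally on this event the path is distributed as $Y'$. Since $Y'=Y$ on $[t,T]$, the Mecke formula and a change of measure give, for bounded $H$,
\begin{equation}\label{e:back}
\bE\sum_{\text{jumps }(j,t)}H(j,t,Y(t),Y(T))=\sum_j\int_0^T\bE\big[\Lambda_{j,t}\,H(j,t,Y(t),Y(T))\big]\,dt .
\end{equation}

We claim that
\begin{equation}\label{e:Lambda}
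\bE|\Lambda_{j,t}-r_j(Y(t))|\leqslant C\varepsilon .
\end{equation}
Write $y=Y_j(t)$. Let $f_-=f_j(t_-,Y)$ if $t_->0$, and $f_-=b_j(Y(0))$ otherwise. Then
\[
\Lambda_{j,t}=\frac{1-yf_-}2\cdot\frac{1+yf_j(t,Y')}{1+yf_-}\cdot R,\qquad
R=\prod_{(k,t')\in\Pi,\ t'>t_-}\frac{1+Y_k(t')f_k(t',Y')}{1+Y_k(t')f_k(t',Y)} .
\]
By \eqref{e:f}, the product of the first two factors is bounded by $C$ and is within $C(\Omega_j(Y)+M_{jj})$ of $r_j(Y(t))$. Given $\Pi$, the time $t_-$ is fixed and $Y'$ is adapted to $Y$. Each factor of $R$ then has conditional mean one given the earlier values, and differs from one by at most $CM_{kj}$. Hence $\bE[R\,|\,\Pi]=1$ and $\bE[R^2\,|\,\Pi]\leqslant e^{C\zeta_j^2}$, so that
\[
\bE\big[|R-1|\,\big|\,\Pi\big]\leqslant\min\big\{2,(e^{C\zeta_j^2}-1)^{1/2}\big\}\leqslant C\zeta_j .
\]
Together with Lemma~\ref{l:fluct} and \eqref{e:M}, this proves \eqref{e:Lambda}.

Finally, let $\phi_t=P_{t-t_0}\phi$. Along each path,
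\[
\phi_T(Y(T))-\phi(Y(t_0))=\sum_j\int_{t_0}^T(r_j\Delta_j\phi_t)(Y(t))\,dt-\sum_{\text{jumps }(j,t),\ t>t_0}\Delta_j\phi_t(Y(t)).
\]
Multiply by $\psi(Y(T))$, where $\|\psi\|\leqslant1$, and take expectations. By \eqref{e:back} and \eqref{e:Lambda}, the result is at most $C\varepsilon\int_{t_0}^T\sum_j\|\partial_j\phi_t\|\,dt$. We conclude by \eqref{e:semi}, taking the supremum over $\psi$.
\end{proof}

\begin{lemma}\label{l:der}
Let $\dot f=f^1-f^0$ and $J_i=\int_0^T\dot f_i(t,Y)\,dt$. If $g$ is $1$-Lipschitz for $\ell$, then
\[
\Big|\frac{d}{d\theta}\bE\,g(Y(T))-\sum_i\bE\big[\partial_ig(Y(T))\,J_i\big]\Big|\leqslant Cdh^2\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $Y^{i,t,\pm}$ follow $Y$ before time $t$, have its $i$-th coordinate set to $\pm1$ at time $t$, and then evolve with the same rings and uniform variables as $Y$. Given $\Pi$, the probability of a path is $p(Y(0))$ times one factor $(1\pm f_i)/2$ for each ring. We differentiate this product, which yields a derivative bounded by $Cd|\Pi|$, and apply the Mecke formula:
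\[
\frac d{d\theta}\bE\,g(Y(T))=\sum_i\int_0^T\bE\Big[\dot f_i(t,Y)\,\frac{g(Y^{i,t,+}(T))-g(Y^{i,t,-}(T))}2\Big]dt .
\]
Condition on the past up to time $t$, and fix a sign. For $k\neq i$, let $z_k$ be the conditional probability that $Y_k^{i,t,\pm}$ ever differs from $Y_k$. By \eqref{e:f},
\[
z_k\leqslant Ch\Big(M_{ki}+\sum_{l\neq i}M_{kl}z_l\Big).
\]
Summing over $k$ gives $\sum_{k\neq i}z_k\leqslant Ch$. Coordinate $i$ rings after time $t$ with probability at most $T$. Hence the conditional expectation of $\ell\big(Y^{i,t,\pm}(T),(\pm1,Y_{-i}(T))\big)$ is at most $Ch$. Replacing the half-difference by $\partial_ig(Y(T))$ therefore costs at most $Ch\sum_i\int_0^T\bE|\dot f_i|\,dt$. Since $|\dot f_i|\leqslant2\Omega_i(Y)$, Lemma~\ref{l:fluct} concludes the proof.
\end{proof}

\paragraph{End of the proof.}
We have
\[
J_i=\int_0^\tau(\tilde b_i-b_i)(Y(t))\,dt+\tau v_i(Y(\tau))-\int_\tau^{2\tau}\tilde b_i(Y(t))\,dt .
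\]
By Lemma~\ref{l:rev} and \eqref{e:F}, $\bE[J_i\,|\,Y(T)]$ is within $Ch^2\varepsilon$ in $L^1$ of the $i$-th component, evaluated at $Y(T)$, of
\[
\tau\big(P_\tau\bar P(\tilde b-b)+P_\tau v-\bar P\tilde b\big)=\tau\bar P\Big((P_\tau-I)\tilde b+\frac1n\big(P_\tau-P_{(n+1)\tau}\big)b\Big)=0 .
\]
The first equality uses \eqref{e:v}, and the second is a telescoping sum. Since $\|\partial_ig\|\leqslant\frac12$, Lemma~\ref{l:der} gives $|\frac d{d\theta}\bE\,g(Y(T))|\leqslant Cdh^2\varepsilon$. Integrating in $\theta$ and using Kantorovich duality, we obtain $\W(\tilde pK,\tilde p)\leqslant Cdh^2\varepsilon$. By contraction and Lemma~\ref{l:fluct},
\[
\W(\hat p_{\eta,s},p)\leqslant\frac{\W(\tilde pK,\tilde p)}{(1-\alpha_n)h}+\W(\tilde p,p)\leqslant\frac{C\,dh\varepsilon}{1-\alpha_n},
\]
which is the stated bound. \qed

\subsection{Proof of Theorem~\ref{t:exact}}\label{a:exact}

We construct $v_1,\dots,v_d$ in turn. Let $K_i$ be the kernel that flips the coordinates $j\leqslant i$ independently, with probabilities $q_j(x)=h(1-x_jv_j(x))/2$, and leaves the others fixed. We maintain
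\[
pK_i=p\qquad\text{and}\qquad\|v_j-b_j\|\leqslant5hw_j\quad\text{for }j\leqslant i .
\]
This holds for $K_0=I$. By \eqref{e:w} and $\alpha\leqslant\frac14$, the second condition implies $|v_j|<1$ and $q_j\leqslant2hr_j$.

Suppose that $K_{i-1}$ has been constructed. Its adjoint $R$ in $L^2(p)$ is a Markov kernel that fixes coordinate $i$. Let $x$ and $y$ differ on a set $B\subset\{1,\dots,i-1\}$, and write $p(x)/p(y)$ as a product of single-flip ratios. We have $r_j(x)\leqslant e^{-2x_j\partial_j\log p(x)}$, and $\partial_j\log p$ varies by at most $2\alpha$. Hence
\[
R(x|y)\leqslant\frac{p(x)}{p(y)}\prod_{j\in B}q_j(x)\leqslant(2he^{4\alpha})^{|B|}\leqslant(6h)^{|B|}.
\]
So $R$ flips any given coordinate with probability at most $6h(1+6h)^d\leqslant7h$. It follows that $I-R$ has operator norm at most $14dh\leqslant0.14$ for $\|\cdot\|$, and that $\|(I-R)b_i\|\leqslant14h\alpha w_i$. We may therefore define $v_i=R^{-1}b_i$, which satisfies
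\[
\|v_i-b_i\|\leqslant\frac{14h\alpha w_i}{0.86}\leqslant5hw_i .
\]
Since $R$ fixes coordinate $i$, we have $Rq_i=hr_i$. For every function $g$,
\[
\bE_p[K_ig-K_{i-1}g]=\bE_p[q_i\,K_{i-1}\Delta_ig]=\bE_p[(Rq_i)\,\Delta_ig]=h\,\bE_p[r_i\Delta_ig]=0,
\]
by detailed balance. This completes the induction. The kernel $K_d$ is DULA with score \eqref{e:score}, and $\sum_i|\partial_jm_i|\leqslant1-h+h(\alpha+5dh)\leqslant1-h/2$. \qed

\section{Proof of Theorem~\ref{t:lower}}\label{a:lower}

Here $c,C>0$ are universal and do not depend on $L$ or $C_0$. We first choose $L\geqslant4$ large, and then $C_0$ large in terms of $L$. In particular, $\kappa d\geqslant64L$, so that
\[
L\leqslant\lambda\leqslant d/64,\qquad a\leqslant1/16,\qquad \sin\omega\leqslant1/8 .
\]
Let $\pi$ be the uniform distribution on $\X$. Unless indicated otherwise, expectations and variances are under $\pi$. We write $\mu(g)$ for the integral of $g$ under $\mu$, and we set $\varrho=\sqrt d\,\lambda^{-3/2}=4a/\sin\omega$.

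\begin{proposition}\label{p:onestep}
Let $p$ be given by \eqref{e:target}, and let $K$ be a $\kappa$-contracting factorized kernel. Let $\mu$ be a distribution such that $|\log(\mu/\pi)|\leqslant2a$ and $|\partial_j\log\mu|\leqslant a\sin\omega$ for all $j$. Then $\W(\mu K,p)\geqslant\varrho/64$.
\end{proposition}

The proposition implies the theorem. Indeed, $\mu=p$ satisfies its hypotheses, and
\[
\W(pK,p)\leqslant\W(pK,\hat pK)+\W(\hat p,p)\leqslant2\,\W(\hat p,p).
\]
This gives $c_0=L^{-3/2}/128$. For DUPS, take $K=K_{\eta,2s}$ and $\mu=pK_{\eta,0}$. This distribution is an average of images of $p$ under coordinate flips, so it satisfies the hypotheses as well. The first stage does not increase $\W$, and the same triangle inequality applies to the composed kernel.

We now prove the proposition. We may assume that $\W(\mu K,p)\leqslant\varrho$. With $m$ the mean of $K$, let
\[
\bar S=\sum_km_k,\qquad V=\sum_k(1-m_k^2),\qquad \gamma=\bE V/d\in[0,1].
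\]
Thus $\bar S(x)$ and $V(x)$ are the mean and variance of $S$ under $K(\cdot|x)$.

\subsection{Contraction forces noise and rigidity}

\begin{lemma}\label{l:rigid}
We have $\gamma\geqslant\kappa/2$. Moreover, there are signs $\xi_1,\dots,\xi_d$ such that the functions $D_j=1-\max_k\xi_j\partial_jm_k$, with values in $[0,2]$, satisfy $\sum_j\bE D_j\leqslant6\gamma d$.
\end{lemma}

\begin{proof}
Both $\mu/\pi$ and $p/\pi$ lie in $[e^{-2a},e^{2a}]$. Hence, for every $g\geqslant0$,
\[
e^{-1/\lambda}\pi(g)-\varrho\Lip(g)\leqslant\pi K(g)\leqslant e^{1/\lambda}\pi(g)+2\varrho\Lip(g),
\]
where $\Lip$ refers to $\ell$. We use this three times.
\begin{itemize}
\item For $g=\min\{S^2,\lambda d\}$, we have $\Lip(g)\leqslant4\sqrt{\lambda d}$ and $\pi(g)\geqslant d-\pi(S^4)/(\lambda d)\geqslant d-3d/\lambda$. So $\pi K(S^2)\geqslant d-8d/\lambda$.
\item The positive and negative parts of $S$ have the same mean under $\pi$, at most $\sqrt d$. So $|\pi K(S)|\leqslant C\sqrt d/\lambda$.
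\item For $u=\bE m$ and $g(y)=|u^\top y|$, we get $\|u\|_2^2\leqslant2\|u\|_2+4\varrho$. So $\|u\|_2^2\leqslant4+8\varrho\leqslant Cd/\lambda$.
\end{itemize}
Now $\Var\bar S=\pi K(S^2)-(\pi K(S))^2-\gamma d$ and $\sum_k\Var m_k=d-\gamma d-\|u\|_2^2$. Both quantities are therefore at least $d(1-\gamma-C/\lambda)$.

In the Walsh expansion of a function $f$, we have $\Var f=\sum_{B\neq\emptyset}\hat f(B)^2$ and $\sum_j\bE(\partial_jf)^2=\sum_B|B|\hat f(B)^2$. This gives the Poincar\'e inequality and a refinement of it:
\begin{equation}\label{e:poinc}
\Var f\leqslant\sum_j\bE(\partial_jf)^2,\qquad 2\Var f\leqslant\sum_j\bE(\partial_jf)^2+\sum_j(\bE\,\partial_jf)^2 .
\end{equation}
By \eqref{e:contr}, $|\partial_j\bar S|\leqslant1-\kappa$, so $\Var\bar S\leqslant(1-\kappa)d$. For large $L$, it follows that $\gamma\geqslant\kappa-C/\lambda\geqslant\kappa/2\geqslant C/\lambda$. Thus $\Var\bar S$ and $\sum_k\Var m_k$ are both at least $(1-2\gamma)d$.

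Let $\xi_j$ be the sign of $\bE\,\partial_j\bar S$, chosen arbitrarily if this number is zero. The second inequality in \eqref{e:poinc} gives
\[
\sum_j\bE(1-\xi_j\partial_j\bar S)\leqslant d-\sum_j(\bE\,\partial_j\bar S)^2\leqslant4\gamma d .
\]
Let $G_j=1-\max_k|\partial_jm_k|$. By \eqref{e:contr}, $\sum_k(\partial_jm_k)^2\leqslant1-G_j$. The first inequality in \eqref{e:poinc}, applied to each $m_k$, gives $\sum_j\bE G_j\leqslant2\gamma d$.

It remains to check that $D_j\leqslant G_j+(1-\xi_j\partial_j\bar S)$ pointwise. Consider an entry of largest modulus of the vector $(\xi_j\partial_jm_k)_k$. If it is nonnegative, then $D_j=G_j$. If it equals $-z<0$, then $\xi_j\partial_j\bar S\leqslant1-2z$, and the right-hand side is at least $1+z\geqslant D_j$.
\end{proof}

\subsection{The noise is present at almost every state}

\begin{lemma}\label{l:tail}
Let $\delta=1/(L\lambda)$. Then $\pi(V\leqslant\gamma d/2)\leqslant\delta$.
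\end{lemma}

\begin{proof}
We first record two consequences of \eqref{e:contr}, with $G_j$ as above:
\begin{equation}\label{e:G}
|\partial_jV|\leqslant4G_j,\qquad \sum_y\min\{K(y|x),K(y|x^{(j)})\}\geqslant G_j(x)/4 .
\end{equation}
To see them, put $z_k=|\partial_jm_k(x)|$. The largest $z_k$ equals $1-G_j$. The others are at most $\frac12$ and sum to at most $G_j$. Since $|m_k|\leqslant1$, we have $|\partial_j(m_k^2)|\leqslant2z_k(1-z_k)$, which gives the first bound. Coupling the coordinates independently shows that the sum in the second bound is at least $\prod_k(1-z_k)$. This product is at least $G_j/4$, because $1-z\geqslant4^{-z}$ on $[0,\frac12]$.

Suppose that the lemma fails. Let $F=(V-\gamma d/2)_+$ and, for $\theta\in(0,1]$, let
\[
Z(\theta)=\bE\,e^{-\theta F}>\delta,\qquad \nu=e^{-\theta F}\pi/Z(\theta)\leqslant2\mu/\delta .
\]
Draw $X\sim\nu$ and $Y\sim K(\cdot|X)$. We bound the conditional entropy $H(X|Y)$ from above and from below. We write $H_2$ for the binary entropy function, with natural logarithms.

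\emph{Upper bound.} The density of $\nu$ is a nonincreasing function of $V$, so $\nu(V)\leqslant\gamma d$. Since $1-|m_k|\leqslant1-m_k^2$, concavity gives $H(Y|X)\leqslant dH_2(\gamma/2)$.

Next, draw $Y'$ given $Y$ from the conditional law in an optimal coupling of $\mu K$ and $p$. The law of $Y$ is at most $(2/\delta)\mu K$. Hence the law of $Y'$ is at most $(2/\delta)p\leqslant(4/\delta)\pi$, and the mean of $\ell(Y,Y')$ is at most
\[
2\varrho/\delta=2\sqrt{L\kappa d}\leqslant\kappa d/4\leqslant\gamma d/2 .
\]
It follows that $H(Y)\geqslant H(Y')-H(Y'|Y)\geqslant d\log2-\log(4/\delta)-dH_2(\gamma/2)$. Using $H(X)\leqslant d\log 2$, $\gamma d\geqslant1$ and $\delta\geqslant d^{-2}$, we obtain
\[
H(X|Y)=H(X)+H(Y|X)-H(Y)\leqslant2dH_2(\gamma/2)+\log(4/\delta)\leqslant C\gamma d\log d .
\]

\emph{Lower bound.} The chain rule gives $H(X|Y)\geqslant\sum_jH(X_j|X_{-j},Y)$. By \eqref{e:G}, the values of $\nu$ at neighboring points are within a factor $e^8$. Since $H_2(z)\geqslant\min\{z,1-z\}$, the second part of \eqref{e:G} yields
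\[
H(X_j|X_{-j},Y)\geqslant\frac12\sum_{x,y}\min\big\{\nu(x)K(y|x),\,\nu(x^{(j)})K(y|x^{(j)})\big\}\geqslant c\,\nu(G_j).
\]
Combining the two bounds, for every $\theta\in(0,1]$,
\begin{equation}\label{e:local}
\sum_j\nu(G_j)\leqslant C\gamma d\log d .
\end{equation}

We finish with Herbst's argument. The logarithmic Sobolev inequality for $\pi$ states that $\Ent(f^2)\leqslant2\sum_j\bE(\partial_jf)^2$, where $\Ent(g)=\bE[g\log g]-\bE g\log\bE g$ \citep[Theorem~5.1]{blm}. For $f=e^{-\theta F/2}$, \eqref{e:G} gives $|\partial_jf|\leqslant C\theta G_jf$. Using $G_j\leqslant1$ and \eqref{e:local},
\[
\frac d{d\theta}\,\frac{\log Z(\theta)}\theta=\frac{\Ent(e^{-\theta F})}{\theta^2Z(\theta)}\leqslant C\gamma d\log d .
\]
As $\theta\to0$, $\theta^{-1}\log Z(\theta)$ tends to $-\bE F\leqslant-\gamma d/2$. Taking for $\theta$ a small multiple of $1/\log d$, we get
\[
d^{-2}\leqslant\delta<Z(\theta)\leqslant\exp(-c\gamma d/\log d)\leqslant d^{-cC_0/2}.
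\]
This is impossible for large $C_0$.
\end{proof}

\subsection{The noise erases the oscillation}

The characteristic function of $S$ under $K(\cdot|x)$, at frequency $\omega$, is
\[
\Phi(x)=\prod_k\big(\cos\omega+\ii\,m_k(x)\sin\omega\big),\qquad\text{with}\quad|\Phi|\leqslant e^{-\lambda V/(2d)} .
\]
Let $D=\frac1d\sum_jD_j\in[0,2]$. Lemmas~\ref{l:rigid} and~\ref{l:tail}, together with $\lambda\gamma\geqslant L/2$, give
\begin{equation}\label{e:small}
(\bE|\Phi|^2)^{1/2}\leqslant e^{-\lambda\gamma/4}+\sqrt\delta\leqslant\frac CL,\qquad
\bE[D|\Phi|]\leqslant6\gamma e^{-\lambda\gamma/4}+2\delta\leqslant\frac C{L\lambda}.
\end{equation}
Put $R(x)=\sum_j\xi_jx_j$ and $\Psi=(\mu/\pi)\,\Phi\,e^{-\ii\omega R}$, so that $\mu K(e^{\ii\omega S})=\bE[e^{\ii\omega R}\Psi]$.

We first show that $\Psi$ varies slowly. The function $\varphi(z)=\log(\cos\omega+\ii z\sin\omega)$ is $(2\sin\omega)$-Lipschitz on $[-1,1]$, and $\varphi(\pm1)=\pm\ii\omega$. We use the logarithm
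\[
\log\Psi=\log(\mu/\pi)+\sum_k\varphi(m_k)-\ii\omega R .
\]
Fix an edge in direction $j$, with endpoints $x^\pm$ labelled so that $\xi_jx_j^\pm=\pm1$. If $k$ attains the maximum defining $D_j$, then
\[
(1-m_k(x^+))+(1+m_k(x^-))=2D_j,\qquad \sum_{l\neq k}|\partial_jm_l|\leqslant D_j .
\]
Consequently $|\partial_j\log\Psi|\leqslant(a+4D_j)\sin\omega$. This quantity is bounded, so
\begin{equation}\label{e:Psi}
|\partial_j\Psi|\leqslant C(a+D_j)\,|\Phi|\sin\omega .
\end{equation}

Next, averaging over $x_j$ gives, for every complex function $f$, the identity
\[
\ii\sin\omega\;\bE[e^{\ii\omega R}f]=\cos\omega\;\bE[\xi_jx_je^{\ii\omega R}f]-\bE\big[e^{\ii\omega(R-\xi_jx_j)}\xi_j\partial_jf\big].
\]
Summing over $j$ and using $d\sin\omega=\sqrt{d\lambda}$, we obtain
\[
\sqrt{d\lambda}\,\big|\bE[e^{\ii\omega R}f]\big|\leqslant\big|\bE[e^{\ii\omega R}Rf]\big|+\sum_j\bE|\partial_jf| .
\]
Apply this to $f=\Psi$ and then to $f=R\Psi$. Since $|\partial_j(R\Psi)(x)|\leqslant|R(x)||\partial_j\Psi(x)|+|\Psi(x^{(j)})|$,
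\[
\big|\bE[e^{\ii\omega R}\Psi]\big|\leqslant\frac{\bE[(R^2+d)|\Psi|]}{d\lambda}+\frac1{\sqrt{d\lambda}}\,\bE\Big[\Big(1+\frac{|R|}{\sqrt{d\lambda}}\Big)\sum_j|\partial_j\Psi|\Big].
\]
We insert \eqref{e:Psi}, and use $|R|/\sqrt{d\lambda}\leqslant1+R^2/(d\lambda)$, $D\leqslant2$ and $a\leqslant1/\lambda$. This gives
\begin{equation}\label{e:out}
|\mu K(e^{\ii\omega S})|\leqslant\frac C\lambda\,\bE\Big[\Big(1+\frac{R^2}d\Big)|\Phi|\Big]+C\,\bE[D|\Phi|]\leqslant\frac C{L\lambda}\leqslant\frac a8
\end{equation}
for large $L$. The second inequality follows from the Cauchy--Schwarz inequality, $\bE R^4\leqslant3d^2$ and \eqref{e:small}.

It remains to compare with the target. Let $g=\cos(\omega S)$. Then $\pi(g)=\cos^d\omega\geqslant0$, and
\[
\Var g=\tfrac12\big(1+\cos^d(2\omega)\big)-\cos^{2d}\omega\geqslant\tfrac12-e^{-\lambda}.
\]
For $t\in[0,a]$, consider the distribution proportional to $e^{tg}\pi$. The derivative in $t$ of the mean of $g$ under it is the variance of $g$ under it, which is at least $e^{-2a}\Var g\geqslant\frac14$. Hence $p(g)\geqslant a/4$. Since $\Lip(g)\leqslant2\sin\omega$, \eqref{e:out} gives
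\[
\W(\mu K,p)\geqslant\frac{a/4-a/8}{2\sin\omega}=\frac\varrho{64}.
\]
This proves Proposition~\ref{p:onestep}, and hence Theorem~\ref{t:lower}. \qed

\end{document}
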